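# Online Learning with Unimodal Losses and Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning with non-convex, non-smooth losses when the player sees one noisy function value per period. The losses are bounded Lipschitz functions on an $n$-dimensional convex body, fixed in advance, and the noise is bounded. If the losses are merely *unimodal* about a common minimizer, we show that the sum of their radial derivatives at the played points can be kept at $\tilde O(n^2\sqrt T)$. We then consider weakly pseudo-convex losses that satisfy an error bound with exponent $\gamma$. With $\theta=\gamma/(1+\gamma)$, we obtain the expected non-stationary regret bound
$$\tilde O\big(n^{2\theta}\,(T^{1-\theta/2}+V_T^{\theta/3}\,T^{1-\theta/3})\big),$$
where $V_T$ is the path length of the minimizers. The algorithm uses the constants of the function class, but not $V_T$. For $n\ge\log T$ and $V_T\le T$ we prove a lower bound that matches up to $n^{2\theta}$ and logarithmic factors, even for quasi-convex losses.

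## 1 Introduction

Online learning is a repeated game. In period $t\in\{1,\dots,T\}$ a player selects a point $x_t$ in a convex set $\mathcal X\subset\mathbf R^n$ and pays $f_t(x_t)$. In the noisy bandit version, a noisy reading of this payment is all that the player learns. When the losses change over time, a natural performance measure is the *non-stationary regret* of Besbes et al. [2015],
$$\mathrm{Regret}^{NS}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min_{x\in\mathcal X}f_t(x).\tag{1}$$
As in Yang et al. [2016], we measure change by a bound $V_T$ on the path length $\sum_t\|x_{t+1}^*-x_t^*\|$.

For convex losses, much is known. Against a fixed comparator, Flaxman et al. [2005] obtained regret of order $T^{3/4}$. The rate $\mathrm{poly}(n)\sqrt T$ was reached by Agarwal et al. [2013] for a fixed loss and by Bubeck et al. [2017] for adversarial losses. Second-order methods have since reduced the dimension factor to $n^{3/2}$ (Lattimore and György [2023], Fokkema et al. [2024], Bakhtiari et al. [2026]). For moving comparators, Liu et al. [2025] improved the bounds of Zhao et al. [2021] to order $V_T^{1/3}T^{2/3}$, using a known $V_T$ and an algorithm that is not polynomial-time.

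Without convexity the picture is less complete. For general Lipschitz losses the optimal rate is $T^{(n+1)/(n+2)}$ (see Bubeck et al. [2011]). Unimodality is known to help on intervals and graphs (Yu and Mannor [2011], Combes et al. [2020]). In higher dimension, Lee and Valiant [2016] minimized a fixed star-convex function from its values, and Roy et al. [2019] treated changing quasar-convex losses with multi-point feedback. In both of these classes, suboptimality is at most a constant times the derivative along the ray from the minimizer. This rules out nearly flat regions above the minimum.

Gao et al. [2018] introduced *weak pseudo-convexity* (WPC), which allows such regions. They proved an $O(\sqrt{T+V_TT})$ bound with exact gradients. They proved the same bound with two exact function values per period, assuming in addition an error bound and Lipschitz gradients. They asked whether knowledge of $V_T$ can be dropped, and what happens for noisy and non-smooth losses.

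In this paper we treat these two questions together for one-point feedback. Our losses are bounded and Lipschitz, and the noise is bounded. The results go beyond Gao et al. [2018] in the following ways.

- Their analysis bounds the sum of *normalized* radial derivatives, using exact information. We bound the sum of the radial derivatives $\nabla f_t(x_t)^\top(x_t-x_t^*)$ by $\tilde O(n^2\sqrt T)$, using one noisy value per period. The only assumption on the shape of the losses is unimodality about a nearly fixed minimizer (Theorem 1).
- Their algorithms need $V_T$, and their bandit algorithm needs smoothness. For WPC losses with an error bound of exponent $\gamma$, fixed in advance, we obtain the bound stated in the abstract with neither requirement (Theorem 2). The constants of the class are assumed known. For $\gamma=1$ the bound is $\tilde O(n(T^{3/4}+V_T^{1/6}T^{5/6}))$.
- We show that these powers of $T$ and $V_T$ are optimal when $n\ge\log T$ and $V_T\le T$ (Theorem 3). In particular, the rate $\sqrt{T+V_TT}$ is unattainable with one noisy value per period.

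Our first algorithm is exponential weights with a Gaussian prior and quadratic surrogate losses (van der Hoeven et al. [2018]). It is close in form to the methods of Lattimore and György [2023] and Fokkema et al. [2024], and we borrow their induction that keeps the minimizer in a trusted region. The new ingredient is a surrogate whose mean is a positively weighted radial derivative, up to a negligible truncation term. There is then no approximation error for convexity to absorb. Our second algorithm uses randomly scheduled fresh runs, an idea from Auer et al. [2019], Wei and Luo [2021], Suk and Kpotufe [2022] and Abbasi-Yadkori et al. [2023]. Our test compares the losses of concurrent runs, so it needs neither optimistic estimates nor finitely many actions.

Section 2 gives the assumptions. Sections 3 and 4 treat fixed and moving minimizers respectively. Section 5 proves the lower bound, and Section 6 concludes.

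## 2 Problem Setup

Let $T\ge2$. The known decision set $\mathcal X$ is compact and convex, satisfies $\|x\|\le R$ for all $x\in\mathcal X$, and contains a ball with center $x_c$ and radius $r>0$. Each loss $f_t:\mathcal X\to[0,1]$ is $M$-Lipschitz, and we enlarge $M$ if necessary so that $MR\ge1$. By Rademacher's theorem, $\nabla f_t$ exists almost everywhere. Every condition on gradients below is required only almost everywhere.

We fix a minimizer $x_t^*$ of each $f_t$, the same in all definitions, and write
$$\Delta_t(x):=f_t(x)-f_t(x_t^*),\qquad \rho_t(x):=\nabla f_t(x)^\top(x-x_t^*).$$
We call $\rho_t$ the *radial derivative*.

**Definition 1 (Unimodality)** *The loss $f_t$ is unimodal about $x_t^*$ if $\rho_t\ge0$.*

This holds whenever $f_t$ is non-decreasing along every ray from $x_t^*$. The sublevel sets need not be convex. The next two conditions are those of Gao et al. [2018].

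**Definition 2 (Weak Pseudo-Convexity)** *The loss $f_t$ is WPC with constant $K$ if $\Delta_t(x)\le K\rho_t(x)/\|\nabla f_t(x)\|$, where the right side is read as $0$ if the gradient vanishes.*

**Definition 3 (Error Bound)** *The loss $f_t$ satisfies the error bound with constants $D,\gamma>0$ if $\|x-x_t^*\|\le D\|\nabla f_t(x)\|^\gamma$.*

Our upper bounds use these conditions only through the following consequence.

**Definition 4 (Radial Growth)** *The loss $f_t$ has radial growth $(H,\theta)$, where $H>0$ and $0<\theta\le1$, if it is unimodal and $\Delta_t\le H\rho_t^{\theta}$.*

**Proposition 1** *A WPC loss that satisfies the error bound has radial growth with $\theta=\gamma/(1+\gamma)$ and $H=(K^\gamma MD)^{1/(1+\gamma)}$.*

**Proof:** WPC gives $K\rho_t\ge\Delta_t\|\nabla f_t\|\ge0$. Also $\Delta_t\le M\|x-x_t^*\|\le MD\|\nabla f_t\|^\gamma$. Hence $\Delta_t^{1+\gamma}\le MD(\Delta_t\|\nabla f_t\|)^\gamma\le MD(K\rho_t)^\gamma$. □

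The case $\theta=1$ is quasar-convexity (see Hinder et al. [2020]). Definitions 2 and 3 do not imply it with any uniform constant. For example, take $f(x)=\frac12(\min\{\|x\|,\epsilon\}+\|x\|^{1+1/\gamma})$ on the unit ball. It satisfies both definitions with constants independent of $\epsilon$. Yet just outside the ball of radius $\epsilon$, the ratio $\rho/\Delta$ is of order $\epsilon^{1/\gamma}$.

**Definition 5** *The uncertainty set $\mathcal S_T$ consists of the sequences $\{f_t\}_1^T$ with $\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|\le V_T$.*

Only the minimizers are constrained. The shape of the loss may change completely in every period.

**Definition 6 (Noisy Bandit Feedback)** *After playing $x_t$, the player observes $y_t=Y_t(x_t,\omega_t)\in[0,1]$. The variables $\omega_t$ are independent of each other and of the player's randomness, and $\mathsf E\,Y_t(x,\omega_t)=f_t(x)$ for all $x$. The functions $f_t$ and $Y_t$ are fixed in advance.*

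Throughout, logarithms are natural unless indicated, and
$$\ell:=\log(16nTMR^2/r),\qquad Z:=4\sqrt{n\ell},\qquad C_0:=96Z^4\sqrt\ell=O(n^2\ell^{5/2}).$$
Note that $e^\ell\ge16nT$ and $Z^2\ge32n$. The notation $\tilde O$ hides powers of $\ell$ and the constants of the function class.

## 3 The Stationary Setting

In this section the minimizers stay close to one fixed point, while the losses may change. Here $f_t$ may even depend on the history before period $t$. We write $\mathsf E_t$ for expectation given that history.

The player maintains a Gaussian density $q$ on $\mathbf R^n$ with mean $\mu$ and covariance $A^{-2}$, where $A$ is positive definite. Let $z(u):=A(u-\mu)$ be the standardized coordinates of $u$. To *tilt $q$ by* a quadratic polynomial $s$ means to replace $q$ by the density proportional to $q(u)e^{-s(z(u))}$, and to update $\mu$ and $A$ accordingly.

For a horizon $m\le T$, set
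$$\tau:=\frac1{2Z^2},\qquad \eta:=\frac1{256Z^2\sqrt{m\ell}},$$
and for $\zeta\in\mathbf R^n$ define
$$\psi_\zeta(z):=(\zeta^\top z)^2-\|z\|^2-\|\zeta\|^2+n+\Big(\frac1\tau+\tau(n+1-\|\zeta\|^2)\Big)\zeta^\top z.\tag{2}$$
For every $\zeta$, this polynomial has mean zero when $z$ is standard Gaussian.

**Algorithm 1** Bandit Online Gaussian Tilting (BOGT)

**Input:** $\mathcal X$, $\ell$, horizon $m$. **Initialization:** $\mu=0$, $A=I/R$.

In each period:

1. While the ellipsoid $\mathcal E=\{x:\|z(x)\|\le\frac1{2Z}\}$ is not contained in $\mathcal X$, make a *cut*. That is, find a unit vector $e$ with $e^\top z(u)\le\frac1{2Z}$ for all $u\in\mathcal X$, and tilt $q$ by $\frac1{8Z^2}(e^\top z-\frac1{2Z})(e^\top z+Z)$.
2. Draw $\zeta_t$ from the standard Gaussian conditioned on $\|\zeta_t\|\le Z$.
3. Play $x_t=\mu+\tau A^{-1}\zeta_t\in\mathcal E$ and observe $y_t$.
4. Tilt $q$ by $\eta y_t\psi_{\zeta_t}$.

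If the total number of cuts ever exceeds $6Z^4$, stop updating and play uniformly on $\mathcal X$.

The vector $e$ is obtained by separating a point of $\mathcal E\setminus\mathcal X$ from $\mathcal X$. Step 1 is a Gaussian analogue of the shallow-cut ellipsoid method (Grötschel et al. [1988]). If $\mathcal X$ is a polytope given by inequalities, it amounts to checking each inequality, and the algorithm needs polynomially many standard matrix operations.

We prepare the main result with three lemmas. The first describes the effect of a tilt.

**Lemma 1** *Let $s(z)=z^\top Gz+b^\top z+c$, with $G$ symmetric and $\|G\|_F\le1/4$. Tilting $q$ by $s$ gives a Gaussian density $q^+$, and for all $u$,*
$$\log\frac{q^+(u)}{q(u)}\ge-s(z(u))+(\operatorname{tr}G+c)-2\|G\|_F^2-\|b\|^2.$$

**Proof:** Since $I+2G\succeq I/2$, the new density is Gaussian. The logarithm of its normalizing constant is
$$-c-\tfrac12\log\det(I+2G)+\tfrac12b^\top(I+2G)^{-1}b.$$
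Because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, this is at most $-c-\operatorname{tr}G+2\|G\|_F^2+\|b\|^2$. □

The second lemma explains the choice (2).

**Lemma 2** *Let $f:\mathcal X\to[-1,1]$ be $M$-Lipschitz and unimodal about $x^*$, with radial derivative $\rho$. Suppose $\mathcal E\subset\mathcal X$, and draw $\zeta$ and $x$ as in Steps 2 and 3. If $\|z(u)\|\le Z$ and $\|u-x^*\|\le2/(M\sqrt m)$, then $|\psi_\zeta(z(u))|\le4Z^4$ and*
$$-\mathsf E\big[f(x)\psi_\zeta(z(u))\big]\ge\tfrac12\mathsf E\rho(x)-\frac4{\sqrt m}.$$

**Proof:** Write $z=z(u)$. The coefficient of $\zeta^\top z$ in (2) has absolute value at most $2Z^2+\frac12$. Therefore $|\psi_\zeta(z)|\le Z^4+2Z^2+(2Z^2+\frac12)Z^2\le4Z^4$.

Let $F(\zeta)=f(\mu+\tau A^{-1}\zeta)$ and consider the vector field
$$v(\zeta)=(1+\tau\zeta^\top z)(z/\tau-\zeta).$$
Direct calculation gives
$$\begin{aligned}\operatorname{div}v&=\|z\|^2-n-(n+1)\tau\zeta^\top z,\\ \zeta^\top v&=(\zeta^\top z)^2-\|\zeta\|^2+(1/\tau-\tau\|\zeta\|^2)\zeta^\top z.\end{aligned}$$
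Hence $\operatorname{div}(e^{-\|\zeta\|^2/2}v)=-e^{-\|\zeta\|^2/2}\psi_\zeta(z)$. Also, $u-x=A^{-1}(z-\tau\zeta)$, so
$$\nabla F^\top v=(1+\tau\zeta^\top z)\,\nabla f(x)^\top(u-x).$$
The divergence theorem on the ball $\|\zeta\|\le Z$ applies to Lipschitz fields, and yields
$$-\mathsf E[f(x)\psi_\zeta(z)]=\mathsf E\big[(1+\tau\zeta^\top z)\,\nabla f(x)^\top(x-u)\big]+\beta,\tag{3}$$
where $\beta$ is the boundary term. Since $|F|\le1$ and $\|v\|\le4Z^3$,
$$|\beta|\le\frac{4Z^3\cdot Z^{n-1}e^{-Z^2/2}}{\int_0^Zt^{n-1}e^{-t^2/2}\,dt}\le4nZ^2\,2^ne^{-3Z^2/8}\le64n^2\ell e^{-5\ell}\le\frac1T.$$
In the second inequality we restricted the integral to $[0,Z/2]$.

The weight $1+\tau\zeta^\top z$ lies in $[\frac12,\frac32]$. Moreover, $\nabla f(x)^\top(x-u)\ge\rho(x)-2/\sqrt m$ and $\rho\ge0$. Thus the right side of (3) is at least $\frac12\mathsf E\rho(x)-3/\sqrt m-1/T$. □

The third lemma says that a Gaussian density cannot be large at all the vertices of a small cross-polytope. Given $\bar x\in\mathcal X$, let $\epsilon=1/(2MR\sqrt m)$ and define
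$$U:=\{(1-\epsilon)\bar x+\epsilon(x_c\pm re_i):1\le i\le n\}\subset\mathcal X,$$
where the $e_i$ are the coordinate vectors. Every point of $U$ is within $1/(M\sqrt m)$ of $\bar x$. Let $q_0$ be the initial density of Algorithm 1.

**Lemma 3** *For any Gaussian density $q$, with $W:=\max_{u\in U}\|z(u)\|$, we have*
$$\min_{u\in U}\log\frac{q(u)}{q_0(u)}\le\frac{Z^2}{16}-\frac{W^2}4.$$

**Proof:** Subtracting opposite vertices gives $\epsilon r\|Ae_i\|\le W$. By Hadamard's inequality, $\det A\le(W/(\epsilon r))^n$. At a point $u$ that attains $W$, we therefore have
$$\log\frac{q(u)}{q_0(u)}\le n\log\frac{RW}{\epsilon r}-\frac{W^2}2+\frac12.$$
The inequality $\log x\le x$ gives $n\log W\le W^2/4+\frac n2\log(2n)$. Finally, $n\log\frac{R\sqrt{2n}}{\epsilon r}+\frac12\le n\ell=Z^2/16$. □

**Theorem 1** *Run BOGT with horizon $m\le T$ for $k\le m$ periods. Suppose that the losses are unimodal, and that $\|x_t^*-\bar x\|\le1/(M\sqrt m)$ for a fixed $\bar x\in\mathcal X$ and all $t\le k$. Then, with probability at least $1-e^{-7\ell}$,*
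$$\sum_{t=1}^k\mathsf E_t\rho_t(x_t)\le C_0\sqrt m.$$
*On the same event, the limit on cuts is never exceeded, and $\|z(u)\|\le Z$ for all $u\in U$ throughout the run.*

**Proof:** Let $z_t$ be the coordinate map used in Steps 2–4 of period $t$. For $u\in U$, put $X_t(u)=y_t\psi_{\zeta_t}(z_t(u))$ if the algorithm is still updating and $\|z_t(u)\|\le Z$. Otherwise put $X_t(u)=0$. By Lemma 2, $|X_t(u)|\le4Z^4$. The maximal Azuma–Hoeffding inequality shows that, with probability at least $1-2ne^{-8\ell}\ge1-e^{-7\ell}$,
$$\sum_{t\le k'}\big(X_t(u)-\mathsf E_tX_t(u)\big)\le16Z^4\sqrt{m\ell}\quad\text{for all }k'\le k,\ u\in U.\tag{4}$$
We work on this event and show, by induction over the successive tilts, that $W\le Z$. Initially $W\le1$. A tilt made while $W\le Z$ is of one of two kinds.

- *A cut.* The tilting polynomial is non-positive at $z(u)$ for every $u\in U$, because $-Z\le e^\top z(u)\le\frac1{2Z}$. In the notation of Lemma 1, $\operatorname{tr}G+c=\frac1{16Z^2}$ and $2\|G\|_F^2+\|b\|^2\le\frac{2+Z^2}{64Z^4}\le\frac1{32Z^2}$. So $\log q(u)$ increases by at least $\frac1{32Z^2}$.

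- *Step 4.* Here $\operatorname{tr}G+c=0$, $\|G\|_F\le2\eta Z^2\le\frac14$ and $\|b\|\le\eta(2Z^3+Z/2)$. So $\log q(u)$ changes by at least $-\eta X_t(u)-5\eta^2Z^6$. By Lemma 2, $-\mathsf E_tX_t(u)\ge\frac12\mathsf E_t\rho_t(x_t)-4/\sqrt m$.

Suppose that $j$ cuts and $k'$ periods have been completed, with $W\le Z$ before each tilt. Our choice of $\eta$ gives
$$16\eta Z^4\sqrt{m\ell}+5\eta^2Z^6m+4\eta\sqrt m\le Z^2/8.$$
Summing the increments and using (4), we find for every $u\in U$ that
$$\log\frac{q(u)}{q_0(u)}\ge\frac j{32Z^2}+\frac\eta2\sum_{t\le k'}\mathsf E_t\rho_t(x_t)-\frac{Z^2}8.$$
Lemma 3, applied to the current density, now gives
$$\frac{W^2}4+\frac j{32Z^2}+\frac\eta2\sum_{t\le k'}\mathsf E_t\rho_t(x_t)\le\frac{3Z^2}{16}.$$
By unimodality, all three terms on the left are non-negative. Hence $W\le Z$ and $j\le6Z^4$, which completes the induction. The sum is at most $3Z^2/(8\eta)=C_0\sqrt m$. □

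Any concave relation between suboptimality and the radial derivative now gives a regret bound. The algorithm does not need to know the relation.

**Corollary 1** *Suppose that the losses are unimodal about a common minimizer, and that $\Delta_t\le\varphi(\rho_t)$ for a concave non-decreasing $\varphi:[0,\infty)\to[0,\infty)$. Then BOGT with $m=T$ satisfies*
$$\mathsf E\,\mathrm{Regret}_T^{NS}\le T\varphi(C_0/\sqrt T)+1.$$

**Proof:** By Jensen's inequality, $\sum_t\mathsf E_t\Delta_t(x_t)\le T\varphi\big(\frac1T\sum_t\mathsf E_t\rho_t(x_t)\big)$. Apply Theorem 1, and bound the left side by $T$ on the exceptional event. □

Unimodality is preserved by increasing transformations. For this reason, Theorem 1 also applies to noisy comparisons. Suppose that the player draws $x_t$ and $x_t'$ independently as in Steps 2 and 3, and feeds Step 4 a single bit $y_t$ with conditional mean $\phi(f_t(x_t)-f_t(x_t'))$.

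**Corollary 2** *Let the losses be convex with a common minimizer. Let $\phi:[-1,1]\to[0,1]$ be continuously differentiable, with $c|d|^{p-1}\le\phi'(d)\le1$ for some $c>0$ and integer $p\ge1$. Without knowledge of $\phi$, $c$ or $p$, BOGT with $m=T$ satisfies*
$$\mathsf E\,\mathrm{Regret}^{NS}_T\le C_0c^{-1/p}\,T^{1-1/(2p)}+16\sqrt T+1.$$

**Proof:** The bit is a noisy value of $\tilde f_t(x)=\mathsf E_t\phi(f_t(x)-f_t(x_t'))$. This function is $M$-Lipschitz and unimodal, with radial derivative
$$\tilde\rho_t(x)\ge c\,\rho_t(x)\,\mathsf E_t|f_t(x)-f_t(x_t')|^{p-1}.$$
We work on the event of Theorem 1 for the losses $\tilde f_t$. Let $\bar\rho_t=\mathsf E_t\rho_t(x_t)$, and consider a period with $\bar\rho_t\ge16/\sqrt T$. Lemma 2, applied to $f_t-b$, gives $\mathsf E_t|f_t(x_t')-b|\ge\bar\rho_t/(16Z^4)$ for every $b\in[0,1]$. Therefore
$$\mathsf E_t\tilde\rho_t(x_t)\ge c\,\bar\rho_t^{\,p}/(16Z^4)^{p-1},$$
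directly if $p=1$ and by Jensen's inequality if $p\ge2$. Since $16Z^4\le C_0$, the sum of $\bar\rho_t^{\,p}$ over these periods is at most $C_0^p\sqrt T/c$. The remaining periods contribute at most $16\sqrt T$ to $\sum_t\bar\rho_t$. Hölder's inequality and the convexity bound $\Delta_t\le\rho_t$ finish the proof. □

For a fixed convex loss, averaging the played points gives expected error $\varepsilon$ after $\tilde O((n^2/\varepsilon)^{2p})$ comparisons. Under a similar condition on $\phi$, Saha et al. [2025] obtained the power $\varepsilon^{-4p}$ for smooth convex losses, and $\varepsilon^{-2p}$ for losses that are also strongly convex.

## 4 The Non-Stationary Setting

We now let the minimizers move, with $V_T$ unknown. The losses are fixed in advance and have radial growth $(H,\theta)$.

A long run of BOGT may concentrate near a point that is no longer optimal. To detect this, we compare it with shorter fresh runs, called challengers. A single successful challenger does not prove that the minimizer has moved, since the long run may incur all of its permitted regret within a short interval. We therefore restart only after logarithmically many successes. Set
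$$\alpha:=1-\frac\theta2,\qquad J:=\lfloor\log_2T\rfloor+2,\qquad B:=2J(HC_0^\theta+7\ell),\qquad Q:=\lceil11\ell\rceil.$$
Note that $\frac12\le\alpha<1$ and $J\le2\ell$.

**Algorithm 2** BOGT with Challengers

Time is divided into episodes. Each episode consists of consecutive blocks of lengths $N=1,2,4,\dots$. In each block:

1. Start a fresh copy of BOGT with horizon $N$, called the *incumbent*. It owns the slot $*$.
2. Select each dyadic subinterval $I$ of the block independently with probability $p_I=(|I|/N)^\alpha$. During a selected $I$, a fresh copy of BOGT with horizon $|I|$ is active as a *challenger*. It owns the slot $\log_2|I|$.
3. In period $t$, draw $\sigma_t$ uniformly from the $J$ slots $\{*,0,1,\dots,J-2\}$. If an active copy owns $\sigma_t$, it plays and is updated. Otherwise, play a draw from the incumbent's next sampling distribution and update nothing.
4. For each active challenger, compute
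$$\Gamma_I(t)=J\sum_{t'\in I,\ t'\le t}y_{t'}\big(\mathbf 1\{\sigma_{t'}=*\}-\mathbf 1\{\sigma_{t'}=\log_2|I|\}\big).$$
If $\Gamma_I(t)<-2B|I|^\alpha$, deactivate the challenger. If $\Gamma_I(t)\ge2B|I|^\alpha$, deactivate it and record an *alarm*.
5. Once the block has recorded at least $Q$ alarms, end the episode and begin a new one.

**Theorem 2** *Let $\{f_t\}_1^T\in\mathcal S_T$ have radial growth $(H,\theta)$, with feedback as in Definition 6. Algorithm 2, which uses $T$, $\ell$, $H$ and $\theta$ but not $V_T$, satisfies*
$$\mathsf E\,\mathrm{Regret}_T^{NS}\le C\,\ell^{9/2}(1+Hn^{2\theta})\;T\left(\frac1{\sqrt T}+\Big(\frac{MV_T}T\Big)^{1/3}\right)^{\theta}$$
*for an absolute constant $C$. In particular, this holds for WPC losses that satisfy the error bound, with $H$ and $\theta=\gamma/(1+\gamma)$ as in Proposition 1.*

**Proof:** Call an interval $I$ *calm* if the path length of the minimizers within $I$ is at most $1/(M\sqrt{|I|})$. Subintervals of a calm interval are calm. Partition $\{1,\dots,T\}$ greedily, from left to right, into maximal calm intervals, and call these *phases*. If the last block extends beyond $T$, continue the losses by repeating $f_T$.

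*Step 1: virtual runs.* Condition on the history before a block, which starts at time $s$ and has length $N$. Run the incumbent virtually to the end of the block. Run a challenger virtually on the whole of every dyadic interval $I$, whether or not it is selected. At each time a slot has at most one virtual owner, so these runs can use the same slots and noise variables as the real ones. An active real copy then agrees with its virtual copy. By Definition 6, the virtual runs are independent of the selections.

Let $a_t$ and $b_t^I$ be the means of $\Delta_t$ under the next sampling distributions of the virtual incumbent and the virtual challenger on $I$. They lie in $[0,1]$ and are determined before $\sigma_t$ is drawn. Write $a(I)=\sum_{t\in I}a_t$. Let $t_0$ be the last time in the block for which the path length on $[s,t_0]$ is at most $1/(M\sqrt N)$. We claim that with high probability:

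(a) $\big|\Gamma_I(t)-\sum_{t'\in I,\,t'\le t}(a_{t'}-b^I_{t'})\big|\le B|I|^\alpha$ for every dyadic $I$ and $t\in I$;

(b) $\sum_{t\in I}b_t^I\le B|I|^\alpha$ for every calm dyadic $I$;

(c) $a([s,t_0])\le BN^\alpha$.

The increments of $\Gamma_I$ lie in $[-J,J]$ and have conditional means $a_t-b_t^I$. Since $B|I|^\alpha\ge14J\ell\sqrt{|I|}$, Azuma–Hoeffding shows that (a) fails for a given $I$ with probability at most $e^{-7\ell}$.

For (b), let $\chi_t$ indicate that the challenger's slot is drawn. Conditionally on the slots, the challenger faces a fixed sequence to which Theorem 1 applies. Radial growth and Jensen's inequality give $\sum_I\chi_tb_t^I\le HC_0^\theta|I|^\alpha$, except with probability $e^{-7\ell}$. Since $1-e^{-b}\ge b/2$ on $[0,1]$, the process $\exp\sum_t(b_t^I/(2J)-\chi_tb_t^I)$ is a supermartingale. Hence
$$\sum_Ib_t^I\le2J\Big(\sum_I\chi_tb_t^I+7\ell\Big),$$
except with probability $e^{-7\ell}$. This proves (b). The same argument proves (c).

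*Step 2: counting alarms.* Let $\mathcal A$ be the set of intervals whose virtual test ends in an alarm, and let $t_I$ be the time of that alarm. Put
$$\pi(t)=\sum_{I\in\mathcal A,\ t_I\le t}p_I.$$
Given the virtual runs, the number $n(t)$ of selected intervals $I\in\mathcal A$ with $t_I\le t$ is a sum of independent Bernoulli variables with mean $\pi(t)$. The episode ends when $n(t)$ first reaches $Q$.

By (a) and $b^I_t\ge0$, every $I\in\mathcal A$ satisfies $a(I\cap[s,t_I])\ge B|I|^\alpha$. By (c), at most $(N/m)^\alpha$ intervals of a given length $m$ can therefore have $t_I\le t_0$. Thus $\pi(t_0)\le J$, and the Chernoff bound gives
$$\mathsf P(n(t_0)\ge Q)\le e^{(e-1)J-Q}\le e^{-7\ell}.$$
In the other direction, let $t_1$ be the first time at which $\pi(t_1)\ge4Q$, if there is one. Then
$$\mathsf P(n(t_1)<Q)\le e^{Q-4Q(1-1/e)}\le e^{-7\ell}.$$
Let $t_e$ be the last period of the block that is actually played. Outside these two events:

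(d) if the episode is ended by alarms in this block, then $t_e>t_0$;

(e) $\pi(t_e-1)<4Q$.

There are at most $T$ blocks, each with fewer than $2T$ dyadic intervals. So (a)–(e) hold in all blocks, except with probability at most $10T^2e^{-7\ell}\le T^{-5}$. We call this the good event.

*Step 3: the incumbent.* Assume the good event. Call a dyadic interval *heavy* if $a(I)\ge4B|I|^\alpha$. If $I$ is calm, then (a) and (b) keep $\Gamma_I$ at or above $-2B|I|^\alpha$. If $I$ is also heavy, they force $\Gamma_I\ge2B|I|^\alpha$ by the end of $I$. So every calm heavy interval belongs to $\mathcal A$.

Let $I_0$ be a dyadic interval. Singletons are not heavy, so the maximal non-heavy dyadic subintervals of $I_0$ partition it. Each of them is either $I_0$ itself or a child of a heavy subinterval of $I_0$. Therefore
$$a(I_0)\le4B|I_0|^\alpha+8B\sum_{\text{heavy }I\subset I_0}|I|^\alpha.\tag{5}$$
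Intersect $[s,t_e-1]$ with the phases, and call the resulting intervals *pieces*. A piece $P$ is a disjoint union of calm dyadic intervals $I_0$, at most two of each length. These satisfy $\sum|I_0|^\alpha\le7|P|^\alpha$. Sum (5) over all of them. The heavy intervals that appear are distinct, lie in $\mathcal A$, and end by time $t_e-1$. Since $|I|^\alpha=N^\alpha p_I$, property (e) gives
$$a([s,t_e])\le1+28B\sum_P|P|^\alpha+32QBN^\alpha.\tag{6}$$

*Step 4: the challengers.* Given the past and the selections, the expected regret in period $t$ is
$$a_t+\frac1J\sum_{I\text{ active}}(b_t^I-a_t).$$
At the last active period of a challenger, $\Gamma_I\ge-2B|I|^\alpha-J$. By (a), the sum of $b_t^I-a_t$ over its active periods is at most $4B|I|^\alpha$. On the good event, the challengers thus add at most $\frac{4B}J\sum_{I\text{ selected}}|I|^\alpha$ to (6). Given the history before the block, this non-negative quantity has expectation
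$$\frac{4B}J\sum_{m=1,2,4,\dots,N}N^{1-\alpha}m^{2\alpha-1}\le4BN^\alpha.\tag{7}$$

*Step 5: summation.* Every block in an episode of length $L$ has $N\le L$, because the earlier blocks have total length $N-1$. By (d), an episode of length $L$ that is ended by alarms contains path length greater than $1/(M\sqrt L)$. Similarly, a phase of length $L$ other than the last, together with the following step, contains path length greater than $1/(M\sqrt{2L})$.

In both cases this path length $v$ satisfies $1\le(Mv)^{2/3}(2L)^{1/3}$. By Hölder's inequality, on the good event the numbers of episodes and of phases are each at most
$$S:=1+(MV_T)^{2/3}(2T)^{1/3}.$$
Within an episode of length $L$ we have $\sum N^\alpha\le4L^\alpha$. There are at most $JS$ blocks, and hence at most $(J+1)S$ pieces. By concavity,
$$\sum_{\text{blocks}}N^\alpha\le4S^{1-\alpha}T^\alpha,\qquad\sum_{\text{pieces}}|P|^\alpha\le(J+1)S^{1-\alpha}T^\alpha.$$
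Off the good event, the sum of the conditional expected regrets is at most $T$, and $\sum N^\alpha\le4T$. Combining (6) and (7), we obtain
$$\mathsf E\,\mathrm{Regret}_T^{NS}=O\big(\ell B\,T\,(S/T)^{\theta/2}\big).$$
Since $B=O(\ell^{7/2}(1+Hn^{2\theta}))$, the theorem follows. □

## 5 The Lower Bound

We first describe the construction informally. A well of depth and radius $\epsilon$ can be hidden in a nearly flat region. The error bound forces this region to slope toward the well, which gives a signal of size about $\epsilon^{1/\theta}$. The player needs about $\epsilon^{-2/\theta}$ periods to detect it. The usual construction would then relocate the well, spending $\epsilon$ of the path length. This suggests the rate $T(V_T/T)^{\theta/(2+\theta)}$, which is below the bound of Theorem 2.

We hide the well more cheaply. In a random half of the periods we use a convex loss that cancels the signal everywhere except in a thin tube through the minimizer. Moving the tube by about $\epsilon^{1/\theta}$ keeps it hidden, so the well never has to be relocated.

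**Theorem 3** *For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $\mathcal X$ be the unit ball of $\mathbf R^n$, where $n\ge2$, and let $0\le V_T\le T$. For every algorithm, even one that knows $V_T$, there is a sequence in $\mathcal S_T$ with Bernoulli feedback such that*
$$\mathsf E\,\mathrm{Regret}^{NS}_T\ge c_\gamma\,T^{-6(1+2\gamma)/n}\;T\left(\frac1{\sqrt T}+\Big(\frac{V_T}T\Big)^{1/3}\right)^{\gamma/(1+\gamma)}.$$
*Each loss in the sequence is quasi-convex and $1$-Lipschitz, is WPC with $K=1$, and satisfies the error bound with exponent $\gamma$ and $D=4\cdot24^\gamma$.*

**Proof:** Let $\theta=\gamma/(1+\gamma)$ and $d=\lfloor n/2\rfloor$, and write $x=(x',x'')\in\mathbf R^d\times\mathbf R^{n-d}$. Let $m=\min\{T,\lceil(T/V_T)^{2/3}\rceil\}$, with $m=T$ if $V_T=0$. Set
$$\Lambda=(10T)^{2/d},\quad\lambda=\frac{m^{-1/(2+2\gamma)}}{20\Lambda},\quad s=\Big(\frac\lambda\Lambda\Big)^\gamma,\quad\delta=10\Lambda\lambda s,\quad a=\frac s{2\Lambda}.$$
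Then $\lambda\le1/20$, $s\le1$, $\delta\le s/2$ and $\delta\le1/(2\sqrt m)$.

*Step 1: the losses.* Let $x^*=(\xi,w)$, with $\|\xi\|\le\delta$ and $\|w\|\le s/2$, so that $\|x^*\|\le s$. On $\mathbf R^n$ define
$$\Phi(x)=\begin{cases}(\lambda/s)\|x\|^2,&\|x\|\le2s,\\4\lambda s+\|x\|-2s,&\|x\|>2s,\end{cases}\qquad l(x)=\frac\lambda s\big(2x^\top x^*-\|x^*\|^2\big).$$
The function $\Phi$ is convex and $1$-Lipschitz, and $\|\nabla l\|\le2\lambda$. The two types of loss are built from
$$\begin{aligned}g(x)&=\Phi(x)-l(x)+\min\{\|x-x^*\|,a\},\\h(x)&=\max\big\{\|x'-\xi\|+\Phi(x)+l(x)-2\lambda s,\ \ \lambda\|x-x^*\|\big\}.\end{aligned}$$
The function $h$ is convex. The function $P=\Phi-l$ is convex, and equals $(\lambda/s)\|x-x^*\|^2$ on the ball $\|x\|\le2s$. That ball contains the ball of radius $a$ about $x^*$. It follows that $g=P+\min\{\sqrt{sP/\lambda},a\}$, so $g$ is quasi-convex. Both $g$ and $h$ are $3$-Lipschitz, and both attain their minimum value $0$ at $x^*$.

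The second term in the maximum defining $h$ can be active only if
$$\|x'-\xi\|\le3\lambda\|x\|+4\lambda s-\Phi(x).\tag{8}$$
The right side of (8) is always at most $10\lambda s=\delta/\Lambda$, and it is negative for $\|x\|>3s$.

We next bound the gradients from below.

- Where the first term of $h$ is active, its derivative in the direction $(x'-\xi,0)/\|x'-\xi\|$ is at least $1-\max\{4\lambda,\delta/(2s)\}-2\lambda\ge\frac12$.
- Where the second term is active, $\|\nabla h\|=\lambda$, and $\|x-x^*\|\le4s$ by (8).
- If $\|x-x^*\|<a$ or $\|x\|>2s$, then $\|\nabla g\|\ge\frac12$.
- Elsewhere, $\|\nabla g\|\ge2\lambda a/s=\lambda/\Lambda$ and $\|x-x^*\|\le3s$.

Since $s=(\lambda/\Lambda)^\gamma$, both functions satisfy the error bound on $\mathcal X$ with constant $4\cdot2^\gamma$. The losses will be $\frac14+\frac g{12}$ and $\frac14+\frac h{12}$. They are $1$-Lipschitz, take values in $[\frac14,\frac34]$ on $\mathcal X$, and satisfy the error bound with $D=4\cdot24^\gamma$.

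They are also WPC, by an argument of Nesterov [2004]. Let $f$ be either loss, and let $e=\nabla f(x)/\|\nabla f(x)\|$. Quasi-convexity gives $e^\top(x-x^*)\ge0$, and $f(x^*+te)>f(x)$ for every $t>e^\top(x-x^*)$. The Lipschitz property then gives $f(x)-f(x^*)\le e^\top(x-x^*)$.

*Step 2: a random sequence.* Draw $w$ once, uniformly from the ball of radius $s/2$ in $\mathbf R^{n-d}$. Divide time into $\lceil T/m\rceil$ batches of length at most $m$. In each batch, draw a fresh $\xi$ uniformly from the ball of radius $\delta$ in $\mathbf R^d$. In each period, choose one of the two losses by an independent fair coin. The feedback is Bernoulli with mean $f_t(x_t)$.

If $m=T$, the path length is zero. Otherwise it is at most $2\delta T/m\le Tm^{-3/2}\le V_T$. So every realization belongs to $\mathcal S_T$.

Call a query $x$ *revealing* if $\|x'-\xi\|\le\delta/\Lambda$ or $\|x''-w\|\le a$. After averaging over the coin, the feedback is Bernoulli with mean $\frac14+\frac{g+h}{24}$. At a query that is not revealing, (8) fails, so the terms $\pm l$ cancel. The mean is then
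$$\bar f_\xi(x):=\frac14+\frac{2\Phi(x)+\|x'-\xi\|+a-2\lambda s}{24},$$
which does not depend on $w$.

*Step 3: revealing queries are unlikely.* Consider the ideal process in which the feedback has mean $\bar f_\xi(x)$ at every query. It has the same law as the real process up to and including the first revealing query. It therefore suffices to bound the probability of such a query in the ideal process.

In the ideal process, the queries are independent of $w$. The probability that $\|x_t''-w\|\le a$ for some $t$ is thus at most $T\Lambda^{-d}\le0.01$.

Now fix a batch and condition on everything before it. Compare the ideal process in this batch with a reference process whose feedback has mean $\bar f_0$. In the reference process the queries are independent of $\xi$. Hence the event that $\|x_t'-\xi\|\le\delta/\Lambda$ for some $t$ in the batch has reference probability at most $m\Lambda^{-d}$.

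On $\mathcal X$ we have $\frac15\le\bar f_0\le\frac12$ and $|\bar f_\xi-\bar f_0|\le\delta/24$. Under the reference process, each period therefore multiplies the second moment of the likelihood ratio by at most
$$\sup_{x,\xi}\Big(1+\frac{(\bar f_\xi(x)-\bar f_0(x))^2}{\bar f_0(x)(1-\bar f_0(x))}\Big)\le1+\delta^2.$$
The second moment for the whole batch is at most $(1+\delta^2)^m\le2$. By the Cauchy–Schwarz inequality, the event has ideal probability at most $\sqrt{2m\Lambda^{-d}}$. Summing over at most $2T/m$ batches gives at most $2\sqrt2\,T\Lambda^{-d/2}<0.3$. So, with probability at least $\frac12$, no query is revealing.

*Step 4: the regret.* A query that is not revealing has $g(x_t)\ge a$. The coin of period $t$ is independent of $x_t$ and $x_t^*$, so the expected regret in each period is at least $a/48$. Some fixed realization of the sequence therefore has expected regret at least
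$$\frac{aT}{48}=\frac{T\,m^{-\theta/2}}{96\cdot20^\gamma\,\Lambda^{1+2\gamma}}.$$
Finally, $\Lambda\le100\,T^{6/n}$ and $m^{-1/2}\ge\frac13\big(T^{-1/2}+(V_T/T)^{1/3}\big)$. □

For $n\ge\log T$, the factor $T^{-6(1+2\gamma)/n}$ is bounded below by a constant that depends only on $\gamma$. For the class in Theorem 3, Theorems 2 and 3 then determine the minimax regret up to $n^{2\theta}$ and logarithmic factors.

## 6 Concluding Remarks

We have shown that, for bounded Lipschitz losses with a nearly fixed minimizer, unimodality suffices to control the radial derivative at the rate $\tilde O(n^2\sqrt T)$ from one noisy value per period. For WPC losses with an error bound, this yields the optimal powers of $T$ and $V_T$ in dimension $n\ge\log T$, without smoothness and without knowledge of $V_T$.

Several questions remain. We have not determined the optimal dependence on $n$, nor the exact exponents when $n$ is fixed and $T\to\infty$. Algorithm 2, unlike Algorithm 1, uses the growth constants, and it would be useful to adapt to them as well. Finally, the lower bound relies on non-smooth losses and on a single observation of each loss. Smoothness, or two noisy values per period, may permit faster rates.
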